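\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue, hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Joint Asymptotic Normality for the Mann--Whitney Effect and the Overlap Index Under Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two survival curves can be compared through the Mann--Whitney effect together with the overlap index, which contrasts the periods before and after a median. Langthaler, Ma and Beck (2026) proved that the Kaplan--Meier-based estimators of these effects are jointly asymptotically normal, using five differentiability lemmas and the functional delta method. We give a short, self-contained proof of their theorem. Instead of stopping an integral at the estimated median, we cap the distribution function at one half. A single integration by parts then linearizes both effects, and no functional has to be differentiated. The argument needs no density at the median and also gives their bootstrap theorem.
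\end{abstract}

\section{Introduction}
When survival curves cross, early and late differences can cancel in a one-number summary. \citet{LMB} therefore pair the Mann--Whitney effect with the overlap index, a contrast between the two halves of one event-time distribution. Their tests and confidence regions rest on their Theorem~1, which states that the two estimators are jointly asymptotically normal under right censoring.

For the Mann--Whitney effect alone, the censored-data theory goes back to \citet{Efron}, and \citet{DP} extended it to ties. The overlap index is harder because its range of integration ends at an estimated median. \citet{LMB} import the Hadamard differentiability of the Wilcoxon functional and of the quantile map from \citet{vdVW}. They then differentiate an integral with a moving endpoint, assemble the derivatives, and apply the functional delta method. Related results for uncensored data use a strong approximation of the ROC process \citep{BLB}, Hadamard differentiability of partial areas \citep{WK}, or the delta method for the P--P process in $L^1$ \citep{BK}.

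More elementary devices are available in neighboring problems. Partial areas under ROC curves can be written in terms of truncated placement values \citep{CD,WC,YLZ}. Integrated quantiles can be replaced by integrated distribution functions, which avoids densities \citep{WZ,GWZ}. Splitting a two-sample statistic into linear terms and a remainder is classical \citep{CS}, and so is controlling such a remainder by step functions \citep{Gill}.

We combine these devices, none of which is ours, into a direct proof of the censored-data theorem. Both effects are read off from
\[
I_p(F,G)=\int F^\pm\,d(G\wedge p),\qquad p\in\{1/2,\,1\},
\]
where $F^\pm$ is the mid-distribution function. No quantile appears in this expression, and one exact identity expands it for both values of $p$. The proof has one lemma. Its external ingredients are Fubini's theorem, the density of step functions among c\`adl\`ag functions, the law of large numbers, and the basic properties of weak convergence. The restriction to a finite horizon and its removal at the end follow \citet{LMB}.

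\subsection*{Motivating Example}
Take uncensored data with $F(t)=G(t)=\frac12+4(t-\frac12)^3$ on $[0,1]$. The density vanishes at the median, the quantile map is not differentiable there, and the error of the median of $n$ observations is of order $n^{-1/6}$. The estimated effects, however, depend only on ranks, so they have exactly the same law as for uniform data. This suggests that the rate of convergence of the estimated median is irrelevant. The proof below uses no such rate.

\section{Statistical Model}
The setting is that of \citet{LMB}. The event times are $T_i\sim F$, $i\le n_1$, and $U_j\sim G$, $j\le n_2$, with censoring times $C_i$ and $D_j$. One observes $X_i=T_i\wedge C_i$, $\Delta_i=\mathbf 1\{T_i\le C_i\}$ and $Y_j=U_j\wedge D_j$, $\Gamma_j=\mathbf 1\{U_j\le D_j\}$. Put $N=n_1+n_2$ and
\[
\tau_0=\sup\{t>0:\ \Pr(X_1\ge t)\Pr(Y_1\ge t)>0\}.
\]

\subsection{Nonparametric effects}
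Functions of time are zero on the negative axis, and $h^\pm(t)=\{h(t-)+h(t)\}/2$. For a distribution function $B$ let $m_B=\inf\{t:B(t)\ge1/2\}$. We write $m$ for the median of the true $G$. Our assumptions will ensure $G(m)=1/2$.

\begin{definition}
Let
\[
\theta(F,G)=\int F^\pm\,dG,\qquad A(F,G)=\int_{[0,m_G]}F^\pm\,dG .
\]
The Mann--Whitney effect is $\theta$, the overlap index is
\[
O=\mathbb E[F^\pm(U_1)\mid U_1>m]-\mathbb E[F^\pm(U_1)\mid U_1\le m]=2\theta-4A,
\]
and the effect vector is $\psi=(\theta,O)^\top$.
\end{definition}

\begin{definition}
The effect vector localized at $\tau$ is $\psi_\tau=(\Theta_\tau,\,2\Theta_\tau-4A)^\top$, where
\[
\Theta_\tau(F,G)=\int_{[0,\tau]}F^\pm\,dG+\frac{1+F(\tau)}2\{1-G(\tau)\}.
\]
\end{definition}

\subsection{Estimation}
The Kaplan--Meier estimator $\widehat G$ is the step function whose jump at an observed time $t$ is
\begin{equation}\label{eq:km}
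\widehat G(t)-\widehat G(t-)=\{1-\widehat G(t-)\}\,
\frac{\#\{j:Y_j=t,\ \Gamma_j=1\}}{\#\{j:Y_j\ge t\}},
\end{equation}
and $\widehat F$ is defined likewise. With $\widehat m=m_{\widehat G}$, the estimator $\widehat\psi_N=(\widehat\theta,\widehat O)^\top$ of \citet{LMB} is
\[
\widehat\theta=\Theta_{\max_iX_i}(\widehat F,\widehat G),\qquad
\widehat O=\frac{\int_{(\widehat m,\infty)}\widehat F(t-)\,d\widehat G(t)}{\int_{(\widehat m,\infty)}d\widehat G}
-\frac{\int_{[0,\widehat m]}\widehat F(t-)\,d\widehat G(t)}{\widehat G(\widehat m)} .
\]
An estimator may be given any value where it is undefined. The full and localized errors are
\[
W_N=\sqrt N\{\widehat\psi_N-\psi(F,G)\},\qquad
W_{N,\tau}=\sqrt N\{\psi_\tau(\widehat F,\widehat G)-\psi_\tau(F,G)\}.
\]

\subsection{Asymptotics}
Let $w(t)=(1,-2)^\top$ for $t\le m$ and $w(t)=(1,2)^\top$ for $t>m$. For $\tau\in(m,\tau_0)$ and $B\in\{F,G\}$, define a bounded linear map on c\`adl\`ag functions by
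\[
L_Bh=\int_{[0,\tau]}w\,h^\pm\,dB+\tfrac12\,w(\tau)h(\tau)\{1-B(\tau)\}.
\]
If $n_1/N\to\lambda$ and $\mathbb G_F,\mathbb G_G$ are the limits of the two Kaplan--Meier processes, set
\[
\Sigma_\tau=\lambda^{-1}\operatorname{Cov}(L_G\mathbb G_F)+(1-\lambda)^{-1}\operatorname{Cov}(L_F\mathbb G_G).
\]

\begin{theorem}[Joint asymptotic normality]\label{thm:asym}
Let Assumption~\ref{ass:reg} in the Supplementary Material hold. Then $W_{N,\tau}\overset d\to\mathcal N_2(0,\Sigma_\tau)$ for every $\tau\in(m,\tau_0)$, and
\[
\sqrt N\{\widehat\psi_N-\psi(F,G)\}\overset d\longrightarrow\mathcal N_2(0,\Sigma),
\]
where $\Sigma=\lim_{\tau\uparrow\tau_0}\Sigma_\tau$ is finite and positive semidefinite.
\end{theorem}
\begin{proof}
See Section~\ref{proofthm1}.
\end{proof}

The hypotheses of \citet{LMB} imply Assumption~\ref{ass:reg}, so this statement contains their Theorem~1.

\subsection{Resampling}
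Draw independent samples of sizes $n_1$ and $n_2$ with replacement from the observed pairs, either within groups (stratified bootstrap) or from all $N$ pairs (pooled bootstrap). Let $F^*$, $G^*$ and $\psi_N^*$ be the estimators computed from them. Put $W_N^*=\sqrt N(\psi_N^*-\widehat\psi_N)$ in the stratified case and $W_N^*=\sqrt N(\psi_N^*-\psi_0)$ in the pooled case, where $\psi_0=(1/2,1/2)^\top$. The same lemma gives Theorem~2 of \citet{LMB}.

\begin{theorem}\label{thm:boot}
Let Assumptions~\ref{ass:reg} and~\ref{ass:boot} hold. The law of $W_N^*$ given the data converges weakly in probability to $\mathcal N_2(0,\Sigma)$ for the stratified bootstrap, and to $\mathcal N_2(0,\Sigma_0)$ for the pooled bootstrap.
\end{theorem}
\begin{proof}
See Section~\ref{proofthm2}.
\end{proof}

\section{Discussion}
Once the distribution function is capped, the estimated median enters only through two error terms. One is the $F$-mass between $m$ and $\widehat m$, which vanishes by consistency. The other is at most one Kaplan--Meier jump, which is of order $1/N$. In the original argument the density at the median is introduced by the quantile derivative and is absent from the final formula. Here it is never introduced.

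The tail condition, Assumption~\ref{ass:reg}(v), is a hypothesis of the original theorem and remains one here. It is the only link between $\widehat\psi_N$ and its localized version. We do not address which censoring distributions satisfy it.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theremark}{S\arabic{remark}}
\renewcommand{\theassumption}{S\arabic{assumption}}

\section{Proofs}
The space $D[0,\tau]$ of c\`adl\`ag functions carries the supremum norm $\|\cdot\|$, and $\rightsquigarrow$ denotes weak convergence.

\begin{assumption}[Regularity conditions]\label{ass:reg}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The two samples are independent, each is i.i.d., and $T_i\perp C_i$, $U_j\perp D_j$.
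\item $n_1/N\to\lambda\in(0,1)$.
\item $m<\tau_0$, $G(t)>1/2$ for all $t>m$, $G$ is continuous near $m$, and $F$ is continuous at $m$.
\item For each $\tau\in(m,\tau_0)$, $\sqrt{n_1}(\widehat F-F)\rightsquigarrow\mathbb G_F$ and $\sqrt{n_2}(\widehat G-G)\rightsquigarrow\mathbb G_G$ in $D[0,\tau]$, with tight centered Gaussian limits.
\item For each $\varepsilon>0$, $\lim_{\tau\uparrow\tau_0}\limsup_{N}\Pr(|W_N-W_{N,\tau}|>\varepsilon)=0$.
\item The covariance matrix of the limit law of $W_{N,\tau}$ tends to a finite matrix $\Sigma$ as $\tau\uparrow\tau_0$.
\end{enumerate}
\end{assumption}

This is Assumption~S1 of \citet{LMB} without two of its requirements: that $G$ be continuously differentiable near $m$ with $G'(m)>0$, and that the limit paths in (iv) lie in a tangent space.

Fix $\tau\in(m,\tau_0)$. In every distribution function $B$, true or estimated, keep the values on $[0,\tau]$ and put the remaining mass $1-B(\tau)$ at $\tau+1$. Accordingly, extend $h\in D[0,\tau]$ as $h(t\wedge\tau)\mathbf 1\{t<\tau+1\}$, which preserves its norm. This convention leaves $\psi_\tau$ unchanged when the median of the second argument is at most $\tau$, and it gives
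\[
\Theta_\tau(F,G)=\int F^\pm\,dG,\qquad L_Bh=\int w\,h^\pm\,dB .
\]
If $B$ is a distribution function and $r$ is the cumulative function of a finite signed measure of total mass zero, then
\begin{equation}\label{eq:parts}
\int B^\pm\,dr=-\int r^\pm\,dB .
\end{equation}
To see this, let $k(s,t)=\mathbf 1\{s<t\}+\frac12\mathbf 1\{s=t\}$ and integrate $k(s,t)+k(t,s)=1$ against $dB(s)\,dr(t)$.

Call a sequence $h_N$ of random functions in $D[0,\tau]$ \emph{tight} if for every $\varepsilon>0$ there is a finite set $S$ of step functions with
\begin{equation}\label{eq:tight}
\limsup_N\Pr\Bigl(\min_{s\in S}\|h_N-s\|\ge\varepsilon\Bigr)\le\varepsilon .
\end{equation}
This implies $\|h_N\|=O_P(1)$. It holds whenever $h_N$ has a tight weak limit: cover a compact set of limiting probability at least $1-\varepsilon$ by finitely many open $\varepsilon$-balls around step functions, and use the portmanteau theorem.

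\begin{lemma}\label{lem}
Assume (iii). Let $F_N,G_N$ be random distribution functions such that $f_N=\sqrt N(F_N-F)$ and $g_N=\sqrt N(G_N-G)$ are tight. Put $m_N=m_{G_N}$ and $\delta_N=G_N(m_N)-1/2$. Then $m_N\to m$ in probability, and
\[
\Bigl|\sqrt N\{\psi_\tau(F_N,G_N)-\psi_\tau(F,G)\}-(L_Gf_N-L_Fg_N)\Bigr|\le4\sqrt N\,\delta_N+o_P(1).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\|G_N-G\|=o_P(1)$ and $G(m-\varepsilon)<1/2<G(m+\varepsilon)$ for all $\varepsilon>0$.

For $p\in\{1/2,1\}$ let $I_p(F,G)=\int F^\pm\,d(G\wedge p)$ and $r_N=G_N\wedge p-G\wedge p$. The measure $dr_N$ has total mass zero and total variation at most $2$, and $\sqrt N\|r_N\|\le\|g_N\|$. Multiplying out and using \eqref{eq:parts} gives the exact identity
\begin{equation}\label{eq:key}
\sqrt N\{I_p(F_N,G_N)-I_p(F,G)\}
=\int f_N^\pm\,d(G\wedge p)-\sqrt N\int r_N^\pm\,dF+\int f_N^\pm\,dr_N .
\end{equation}

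The last term is $o_P(1)$. Indeed, \eqref{eq:parts} gives $|\int s^\pm\,dr_N|\le\|r_N\|$ for $s=\mathbf 1_{[a,\infty)}$, so $\int s^\pm\,dr_N=o_P(1)$ for every step function $s$. Outside the event in \eqref{eq:tight} for $f_N$, the last term is therefore at most $2\varepsilon+\max_{s\in S}|\int s^\pm\,dr_N|=2\varepsilon+o_P(1)$ in absolute value, and $\varepsilon$ is arbitrary.

For $p=1$ we have $I_1=\Theta_\tau$ and $\sqrt N\,r_N=g_N$, so
\begin{equation}\label{eq:theta}
\sqrt N\{\Theta_\tau(F_N,G_N)-\Theta_\tau(F,G)\}=\int f_N^\pm\,dG-\int g_N^\pm\,dF+o_P(1).
\end{equation}

For $p=1/2$, let $M_N$ be the closed interval between $m$ and $m_N$. To its left neither $G$ nor $G_N$ is capped, so $\sqrt N\,r_N=g_N$. To its right both are capped, so $r_N=0$. Since $F$ has no atom at $m$,
\[
\Bigl|\sqrt N\int r_N^\pm\,dF-\int_{[0,m]}g_N^\pm\,dF\Bigr|\le2\|g_N\|\int_{M_N}dF=o_P(1).
\]
Moreover, $\mathbf 1_{[0,m]}\,dG=d(G\wedge\frac12)$, while $\mathbf 1_{[0,m_N]}\,dG_N$ is $d(G_N\wedge\frac12)$ plus an atom of size $\delta_N$ at $m_N$. Thus \eqref{eq:key} becomes
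\begin{equation}\label{eq:A}
\begin{split}
\sqrt N\{A(F_N,G_N)-A(F,G)\}
={}&\int_{[0,m]}f_N^\pm\,dG-\int_{[0,m]}g_N^\pm\,dF\\
&+\sqrt N\,\delta_NF_N^\pm(m_N)+o_P(1).
\end{split}
\end{equation}
Insert \eqref{eq:theta} and \eqref{eq:A} into $\psi_\tau=(\Theta_\tau,2\Theta_\tau-4A)^\top$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:asym}}\label{proofthm1}
\begin{proof}
By (ii) and (iv), Lemma~\ref{lem} applies to $(\widehat F,\widehat G)$. Choose a neighborhood $V$ of $m$, lying to the left of $\tau$, on which $G$ is continuous. Almost surely no two $U_j$ coincide in $V$, and $\widehat m\in V$ with probability tending to one. In that case \eqref{eq:km} gives
\begin{equation}\label{eq:jump}
0\le\delta_N\le\widehat G(\widehat m)-\widehat G(\widehat m-)\le\frac1{\#\{j:Y_j\ge\tau\}}=O_P(1/N),
\end{equation}
because $\Pr(Y_1\ge\tau)>0$. Hence
\[
W_{N,\tau}=L_G\{\sqrt N(\widehat F-F)\}-L_F\{\sqrt N(\widehat G-G)\}+o_P(1).
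\]
The two linear terms are independent by (i). By (iv) and continuous mapping they converge in law to $\lambda^{-1/2}L_G\mathbb G_F$ and $(1-\lambda)^{-1/2}L_F\mathbb G_G$. These are centered normal, being pathwise limits of linear combinations of values of a centered Gaussian process. So $W_{N,\tau}\rightsquigarrow\nu_\tau:=\mathcal N_2(0,\Sigma_\tau)$.

It remains to let $\tau\uparrow\tau_0$, by the usual converging-together argument. By (vi), $\Sigma=\lim\Sigma_\tau$ is finite and positive semidefinite, and $\nu_\tau\rightsquigarrow\nu:=\mathcal N_2(0,\Sigma)$. Weak convergence on $\mathbb R^2$ is metrized by $\rho(\mu,\mu')=\sup_\phi|\int\phi\,d(\mu-\mu')|$, where $\phi$ ranges over the $1$-Lipschitz functions with $|\phi|\le1$. Writing $\mathcal L$ for the law, we have for every $\varepsilon>0$
\begin{equation}\label{eq:together}
\rho(\mathcal L(W_N),\nu)\le\varepsilon+2\Pr(|W_N-W_{N,\tau}|>\varepsilon)
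+\rho(\mathcal L(W_{N,\tau}),\nu_\tau)+\rho(\nu_\tau,\nu).
\end{equation}
Let $N\to\infty$, then $\tau\uparrow\tau_0$ using (v), and finally $\varepsilon\downarrow0$.
\end{proof}

For the bootstrap, let $(\widetilde F,\widetilde G)$ be $(\widehat F,\widehat G)$ in the stratified case and $(\widehat H,\widehat H)$ in the pooled case, where $\widehat H$ is the Kaplan--Meier estimator from all $N$ pairs. Put $W_{N,\tau}^*=\sqrt N\{\psi_\tau(F^*,G^*)-\psi_\tau(\widetilde F,\widetilde G)\}$, and write $\Pr^*$ for probability given the data. The following restates Assumption~S2 of \citet{LMB}. They name the pooled tail condition without displaying it, and we state it in the form their proof uses.

\begin{assumption}[Bootstrap regularity]\label{ass:boot}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For each $\tau\in(m,\tau_0)$, given the data, $\sqrt{n_1}(F^*-\widetilde F)$ and $\sqrt{n_2}(G^*-\widetilde G)$ converge weakly in probability in $D[0,\tau]$ to tight centered Gaussian processes. In the stratified case these are $\mathbb G_F$ and $\mathbb G_G$.
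\item For all $\varepsilon,\eta>0$,
$\lim_{\tau\uparrow\tau_0}\limsup_N\Pr\{\Pr^*(|W_N^*-W_{N,\tau}^*|>\varepsilon)>\eta\}=0$.
\item In the pooled case, $F=G$, the observed pairs have the same law in both groups, and the covariance matrix $\Sigma_{0,\tau}$ of the limit law of $W_{N,\tau}^*$ tends to $\Sigma_0$ as $\tau\uparrow\tau_0$.
\end{enumerate}
\end{assumption}

\subsection{Proof of Theorem \ref{thm:boot}}\label{proofthm2}
\begin{proof}
We work under the joint law of the data and the resampling. Lemma~\ref{lem} and the bound $\delta_N=O_P(1/N)$ apply to $(\widetilde F,\widetilde G)$. In the pooled case this is because the $N$ pairs form an i.i.d.\ sample from the law of the first group, so that (iv) covers $\widehat H$.

Apply (a) to bounded Lipschitz functions of $\min_{s\in S}\|\cdot-s\|$ and take expectations. This shows that $\sqrt N(F^*-\widetilde F)$ and $\sqrt N(G^*-\widetilde G)$ are tight. Sums of tight sequences are tight, so the lemma also applies to $(F^*,G^*)$.

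To bound $\delta_N$ for $G^*$, note that the second resample is drawn from $n\in\{n_2,N\}$ observations. The probability that one of them is drawn at least $k=\lceil N^{1/4}\rceil$ times is at most $n\binom{n_2}{k}n^{-k}\le N/k!\to0$. By Chebyshev's inequality, the fraction of resampled times that are at least $\tau$ tends in probability to $\Pr(Y_1\ge\tau)$. So \eqref{eq:jump} holds for the resample with numerator $k$, which gives $\delta_N=O_P(N^{-3/4})$.

Subtracting the two expansions yields
\[
W_{N,\tau}^*=L_G\{\sqrt N(F^*-\widetilde F)\}-L_F\{\sqrt N(G^*-\widetilde G)\}+o_P(1).
\]
By Markov's inequality the remainder is also negligible under $\Pr^*$, in probability. The two resamples are conditionally independent. By (a), the conditional law of $W_{N,\tau}^*$ therefore tends in probability to $\mathcal N_2(0,\Sigma_\tau)$ in the stratified case and to $\mathcal N_2(0,\Sigma_{0,\tau})$ in the pooled case. Now use \eqref{eq:together} for the conditional laws, together with (b) and with (vi) or (c).
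\end{proof}

\section{Additional Remarks}
\begin{remark}
Condition (vi) follows from (i)--(v). The convergence $W_{N,\tau}\rightsquigarrow\nu_\tau$ used only (i)--(iv), and then (v) gives $\limsup_N\rho(\mathcal L(W_N),\nu_\tau)\to0$ as $\tau\uparrow\tau_0$. Hence $\nu_\tau$ is Cauchy in the complete metric $\rho$ and converges weakly. For centered normal laws this forces the covariance matrices to converge to a finite limit, as their characteristic functions show.
\end{remark}

\begin{remark}
The proof of Lemma~S4 in \citet{LMB} takes the perturbed distribution function to equal $1/2$ at its median. A Kaplan--Meier estimator usually jumps over that level. The term $\delta_N$ and the bound \eqref{eq:jump} account for this overshoot.
\end{remark}

\end{document}
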